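\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A.\arabic{lema}}
\numberwithin{equation}{section}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\xb}{\overline{\x}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\pf}{\noindent{\bf (Proof)}\ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{Limits of Cut-off Determination for Distance Discriminant Rules in High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For normal populations whose dimension $p$ is proportional to the sample size $N=N_1+N_2$, the cut-off point of the Euclidean distance discriminant rule can be chosen from the training data so as to adjust a misclassification error. We ask how far this extends to other norms when all observations are used in the sample means. For $p>10N$ we construct a norm, depending on $(p,N_1,N_2)$ and within a factor $1+o(1)$ of the Euclidean norm, and a family of pairs of non-normal populations with identity covariance. With probability tending to one, a cut-off that knows the populations makes both errors at most $5N/p$, whereas every data-based cut-off makes one of them at least $1-5N/p$ for some pair. In sufficiently large dimension, adjustment also fails for every $\ell_\gamma$ distance with finite $\gamma$ other than an even integer, even for independent and nearly normal coordinates. Conversely, for every norm the first population's error at any fixed cut-off can be estimated consistently if $p\log N_1/N_1\to0$, with no distributional assumption. If that population is normal, it can be estimated in every dimension at the rate $(\log N_1/N_1)^{1/4}$. In both cases a data-based cut-off asymptotically attains any prescribed level, provided that non-random cut-offs can attain all levels.
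\end{abstract}

\section{Introduction}

We consider the allocation of an observation $\x\in\mathbb{R}^p$ to one of two populations $\Pi_1$ and $\Pi_2$. Independent random samples $\{\x_{gj}\}_{j=1}^{N_g}$, $g=1,2$, are available, with sample means $\xb_g$ and total size $N=N_1+N_2$. Given a known norm $\|\cdot\|$ and a cut-off point $c$, the {\it distance discriminant rule} computes
\begin{equation}
T(\x)=\|\x-\xb_2\|^2-\|\x-\xb_1\|^2 \label{T}
\end{equation}
and assigns $\x$ to $\Pi_1$ exactly when $T(\x)>c$. Its conditional misclassification errors are
\begin{align*}
ce_c(2|1)&=\Pr(T(\x)\le c\mid \x\in\Pi_1,\ \text{training data}),\\
ce_c(1|2)&=\Pr(T(\x)> c\mid \x\in\Pi_2,\ \text{training data}),
\end{align*}
and $e_c(2|1)=\E[ce_c(2|1)]$ is the expected error. The Euclidean norm is written $|\cdot|$, and the corresponding rule is called EDDR. A bias correction that does not involve $\x$ can be absorbed in a data-based cut-off $\hat c$.

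When the error $(2|1)$ is the more serious one, two classical requirements on $\hat c$ are
\[
\mathbf{M1}:\ \E[ce_{\hat c}(2|1)]=\alpha,\qquad
\mathbf{M2}:\ \Pr(ce_{\hat c}(2|1)<eu)=1-\beta,
\]
with $\alpha$, $eu$ and $\beta$ given. For the linear discriminant rule they go back to Anderson (1973) and McLachlan (1977). For normal populations with growing $p<N$, see Yamada, Himeno and Sakurai (2017) and Wang et al.\ (2021).

Watanabe et al.\ (2014) studied both requirements for EDDR, assuming normal populations, $p$ proportional to $N$, and conditions on the traces of the covariance matrix. They showed that the error is asymptotically non-random, estimated it consistently, and inverted the estimator to obtain a cut-off. They closed by recommending such procedures for distance-based classifiers in general. Yamada, Hyodo and Seo (2015) extended the estimation of the error of EDDR to a class of non-normal populations. It is therefore natural to ask whether normality and the Euclidean distance can both be given up.

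For an arbitrary classifier, the error can be controlled by holding out observations (Tong, Feng and Li (2018)), but this calibrates a rule trained on fewer data. For rules trained on all data, Bian and Barber (2023) showed that particular conformal methods can fail, and Luo and Barber (2024) gave lower bounds for procedures that access the algorithm only as a black box. These results do not restrict a statistician who knows that the rule is (\ref{T}). The lower bounds below hold for every statistic.

We show that the two assumptions cannot be given up together. When $p$ is a large multiple of $N$, a norm arbitrarily close to the Euclidean one can make every data-based cut-off useless, although all the trace conditions hold (Theorem~\ref{main}). In larger dimension, adjustment fails for the city-block distance with nearly normal coordinates (Theorem~\ref{lq}). We then show that such examples need both non-normality and high dimension. If $\Pi_1$ is normal, the error at a fixed cut-off is estimable for every norm and every $p$ (Theorem~\ref{normal}). If $p\log N_1=o(N_1)$, it is estimable for every norm and all populations (Theorem~\ref{low}). Thus for comparable sample sizes the dimension in Theorem~\ref{main} is optimal up to a logarithmic factor.

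Several known ideas enter the proofs. Theorem~\ref{main} combines the secret sharing scheme of Shamir (1979) with the neighborliness of the moment curve (Gale (1963)). Theorem~\ref{lq} uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). Theorem~\ref{normal} splits a normal vector by adding and subtracting noise (see Leiner et al.\ (2025)) and uses the transport inequality of Talagrand (1996). Theorem~\ref{low} passes from stability to error estimation in the manner of Devroye and Wagner (1979). It rests on a new lemma on sums of random vectors and convex sets, whose first step is in the spirit of Nazarov (2003). Related anti-concentration bounds in fixed dimension are due to Fox, Kwan and Spink (2021) and Grebennikov and Kwan (2025).

Section 2 contains the lower bounds. Section 3 constructs the two estimators and their cut-off points, and Section 4 concludes. Auxiliary lemmas are proved in the Appendix. Throughout, statistics may be randomized, and the dimension, the norm and the populations may vary with the sample sizes.

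\section{Lower bounds for the determination of a cut-off point}

The vector $\x-\xb_g$ involves $N_g+1$ observations, one more than the statistician has from $\Pi_g$. We construct a norm that reads from this vector a number about which $N_g$ observations carry no information.

Let $m=\min(N_1,N_2)\ge2$ and $p>10N$. Put $L=\lfloor p/2\rfloor-N\ge p/4$ and take a prime $q>pN^2$. We identify the field $\mathbb{F}_q$ with the integers in $(-q/2,q/2)$. A {\it label} is a quadruple
\[
\omega=(g,k,t,y)\in\{1,2\}\times\{1,\dots,L\}\times\mathbb{F}_q\times\mathbb{F}_q .
\]
Choose distinct angles $\varphi_\omega$ with $0<\varphi_\omega-(g-1)\pi/3<1/p$. Let $\bs b_\omega\in\mathbb{R}^p$ have the entries $\cos\varphi_\omega,\sin\varphi_\omega$ in positions $2k-1,2k$. Let $\bs d_\omega$ have the entries $\kappa\varphi_\omega,\kappa\varphi_\omega^2,\dots,\kappa\varphi_\omega^{2N}$ in positions $2L+1,\dots,2L+2N$, where $\kappa>0$ is so small that $|\bs d_\omega|\le1/p$ for all $\omega$. All other entries are zero. Put $\bs a_\omega=\bs b_\omega+\bs d_\omega$. Since any two angles differ by less than $\pi/2$,
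\begin{equation}
|\bs b_\omega|=1,\qquad 0\le \bs b_\omega'\bs b_{\tilde\omega}<1\quad(\tilde\omega\ne\omega). \label{inner}
\end{equation}

For a set $D$ of labels, $\overline{\bs a}_D$ and $\overline{\bs b}_D$ denote averages over $D$. For $h=1,2$, we call $D$ an {\it $h$-sample} if it consists of $N_h$ labels with $g=h$ and with distinct values of $t$, and if $|\overline{\bs b}_D|\le m^{-1/4}$. A pair $(\omega,D)$ is {\it admissible} if $D$ is a 1-sample or a 2-sample and no member of $D$ has the same $k$ or the same $t$ as $\omega$. We put $\z(\omega,D)=\bs a_\omega-\overline{\bs a}_D$. The lengths of these vectors can be prescribed freely near one.

\begin{lem}\label{interp}
Let $\eta=2m^{-1/4}$. There is $\rho\in(0,1)$ such that, for any numbers $\nu(\omega,D)\in[1-\rho,1+\rho]$, some norm satisfies $\|\z(\omega,D)\|=\nu(\omega,D)$ for all admissible pairs and
\begin{equation}
(1+\eta)^{-1}|\z|\le\|\z\|\le(1+\eta)|\z|\qquad(\z\in\mathbb{R}^p). \label{near}
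\end{equation}
\end{lem}
\pf
Fix an admissible pair $(\omega,D)$, write $\z_0=\z(\omega,D)$, and let $\tilde\z=\z(\tilde\omega,\tilde D)$ come from any other admissible pair. By (\ref{inner}) and $m\ge2$, we have $|\bs b_\omega'\tilde\z|<1$ if $\tilde\omega\ne\omega$. By admissibility, $\bs b_\omega'\tilde\z=\bs b_\omega'\z_0=1$ if $\tilde\omega=\omega$.

The polynomial $Q(\varphi)=\prod_{\sigma\in D}(\varphi-\varphi_\sigma)^2$ has degree at most $2N$. Hence there is a vector $\bs v$ with $\bs v'\bs a_\sigma=Q(\varphi_\sigma)-Q(0)$ for every label $\sigma$. If $\tilde\omega=\omega$, then $\bs v'(\z_0-\tilde\z)$ is the average of $Q(\varphi_\sigma)$ over $\tilde D$. This average is positive, because $\tilde D\subseteq D$ would force $\tilde D=D$. Therefore, for small $\epsilon>0$, the vector $\bth=\bs b_\omega+\epsilon\bs v$ satisfies
\begin{equation}
\bth'\z_0>|\bth'\tilde\z|\ \text{ for all other admissible pairs},\qquad \bth'\z_0>|\bth|/(1+\eta). \label{expose}
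\end{equation}

Let $B$ be the convex hull of the points $\pm\z(\omega,D)/\nu(\omega,D)$ and the centered Euclidean ball of radius $(1+\eta)^{-1}$. Take the norm with unit ball $B$. There are finitely many inequalities (\ref{expose}), and they are strict. So if $\rho$ is small, each point $\z(\omega,D)/\nu(\omega,D)$ maximizes its own linear form over $B$, and thus has norm one. Finally $|\z(\omega,D)|\le1+m^{-1/4}+2/p<1+\eta$, which gives (\ref{near}) for small $\rho$.
\qed

We can now state the main lower bound.

\begin{thm}\label{main}
Let $N_1,N_2\to\infty$, $p>10N$ and $\varepsilon=5N/p$. There are a norm satisfying {\rm(\ref{near})} and a finite family $\mathcal P$ of pairs of populations, with common covariance matrix $I_p$ and means satisfying $|\bmu_1-\bmu_2|=1/2+o(1)$, for which the following assertions hold.
\begin{itemize}
\item[{\rm(i)}] For each pair in $\mathcal P$ and each $\alpha\in[0,1]$ there is a non-random $c$ such that, with probability $1-o(1)$,
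\[
|ce_c(2|1)-\alpha|\le\varepsilon\quad\text{and}\quad ce_c(1|2)\le\varepsilon .
\]
\item[{\rm(ii)}] For each statistic $\hat c$ there is a pair in $\mathcal P$ such that, with probability $1-o(1)$, one of $ce_{\hat c}(2|1)$ and $ce_{\hat c}(1|2)$ is at least $1-\varepsilon$ and the other is at most $\varepsilon$.
\item[{\rm(iii)}] Each statistic $\hat e$ satisfies $\max_{\mathcal P}\E|\hat e-ce_0(2|1)|\ge1/2-\varepsilon-o(1)$. The same is true with $e_0(2|1)$ in place of $ce_0(2|1)$.
\end{itemize}
\end{thm}
\pf
{\it The norm.} Put $u(t)=1/2+t/q\in(0,1)$. Let $(\omega,D)$ be admissible, where $\omega=(g,k,t,y)$ and $D$ is an $h$-sample. If $g\ne h$, set $\nu(\omega,D)=1$. If $g=h$, the last two entries of the labels in $D\cup\{\omega\}$ give $N_g+1$ points with distinct abscissae. They lie on the graph of a unique polynomial over $\mathbb{F}_q$ of degree at most $N_g$. Let $s(\omega,D)$ be its coefficient of degree $N_g$, and set
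\[
\nu(\omega,D)^2=1+(-1)^g\frac{\rho}{q}\{s(\omega,D)+u(t)-g+1\}.
\]
These values lie in $[1-\rho,1+\rho]$, and we take the norm given by Lemma~\ref{interp}.

{\it The populations.} A member of $\mathcal P$ is indexed by $s\in\mathbb{F}_q$ and two polynomials $f_g(t)=st^{N_g}+(\text{terms of lower degree})$ over $\mathbb{F}_q$. Let $\lambda=\sqrt L/2$, and let $P_g$ be the distribution of $\lambda\bs a_\omega$, where $\omega=(g,k,t,f_g(t))$ and $(k,t)$ is uniform. For a unit vector $\bth$,
\[
\E[(\bth'\bs a_\omega)^2]\le 2/L+2/p^2\le4/L ,
\]
so the covariance matrix $\Sigma_g$ of $P_g$ is at most $I_p$. Let $\Pi_g$ be the mixture that gives weight $1-1/q$ to $P_g$, and weight $1/q$ to the normal distribution with the same mean and covariance matrix $qI_p-(q-1)\Sigma_g$. Then $\Pi_g$ has covariance matrix $I_p$. Unit vectors at angle $\pi/3$ are at distance one, so
\[
|\bmu_1-\bmu_2|=\lambda\{L^{-1/2}+O(p^{-1})\}=1/2+o(1).
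\]

{\it The discriminant function.} Let $\mathcal G$ be the event that no training observation comes from a normal component and that the labels of the $g$th sample form a $g$-sample $D_g$, $g=1,2$. The average of $N_g$ independent vectors $\bs b_\omega$ has expected squared length at most $1/N_g+1/L$. By Markov's inequality,
\[
\Pr(\mathcal G^c)\le\frac{N+N^2}{q}+\sum_{g=1}^2 m^{1/2}\Big(\frac1{N_g}+\frac1L\Big)\to0 .
\]
On $\mathcal G$, call a new observation from $\Pi_g$ {\it ordinary} if it comes from $P_g$ and its label forms admissible pairs with both $D_1$ and $D_2$. The conditional probability that it is not ordinary is at most $N/L+(N+1)/q\le\varepsilon-1/q$. For an ordinary observation the interpolating polynomial is $f_g$. With $\lambda_0=\lambda^2\rho/q$ we thus obtain
\begin{equation}
T(\x)=\begin{cases}\lambda_0\{s+u(t)\},&\x\in\Pi_1,\\ \lambda_0\{s-1+u(t)\},&\x\in\Pi_2.\end{cases} \label{score}
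\end{equation}
Since $|\Pr(u(t)\le\alpha)-\alpha|\le1/q$, assertion (i) follows with $c=\lambda_0(s+\alpha)$.

{\it The information on $s$.} Draw the lower coefficients of $f_1$ and $f_2$ independently and uniformly. Whatever $s$ is, the values of $f_g$ at any $N_g$ or fewer distinct points are independent and uniform. Hence, given that no normal component is used, the distribution of the training data does not depend on $s$. Now let $s$ be uniform too. A real number lies in $(s-1,s+1)$ for at most two integers $s$, so
\[
\Pr\{\hat c/\lambda_0\in(s-1,s+1)\}\le(N+2)/q .
\]
The same bound then holds for some member of $\mathcal P$. Outside this event and on $\mathcal G$, formula (\ref{score}) shows that all ordinary observations from both populations receive the same decision. This proves (ii).

For (iii) we may assume $0\le\hat e\le1$. On $\mathcal G$ we have $ce_0(2|1)\le\varepsilon$ if $s=1$, and $ce_0(2|1)\ge1-\varepsilon$ if $s=-1$. The expected errors obey the same bounds up to $o(1)$. After averaging over the lower coefficients, the two distributions of the data are within total variation distance $N/q$. Thus the two average risks add up to at least $1-2\varepsilon-o(1)$.
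\qed

\begin{remark}\rm
In this example ${\rm tr}\,\Sigma^i/p=1$ and $(\bmu_1-\bmu_2)'\Sigma^i(\bmu_1-\bmu_2)\to1/4$ for every $i$. If $N_1=N_2$ and $p=CN$ with $C>10$, all the conditions of Watanabe et al.\ (2014) on the dimension, means and traces are therefore met. By (ii), a cut-off that has confidence at least $1-\beta$ in {\bf M2} throughout $\mathcal P$, with $eu\le1-5/C$, has for some pair
\[
\Pr\{ce_{\hat c}(1|2)\ge1-5/C\}\ge1-\beta-o(1).
\]
\end{remark}

The norm in Theorem~\ref{main} is tailored to the sample sizes, and the populations are far from normal. Neither feature is needed if the dimension may be larger. Let $\phi$ be the standard normal density and $\bs e_1=(1,0,\dots,0)'$.

\begin{thm}\label{lq}
Let $\|\z\|=(\sum_i|z_i|^\gamma)^{1/\gamma}$, where $1\le\gamma<\infty$ is not an even integer. Fix $N_1\ge2$, $N_2\ge1$ and $0<\varepsilon<1/2$, and let $\Pi_2$ be $\Nc_p(\bs e_1,I_p)$. Let $\mathcal Q$ consist of the populations $\Pi_1$ whose coordinates are independent, have mean $0$ and variance $1$, and have smooth log-concave densities between $(1-\varepsilon)\phi$ and $(1+\varepsilon)\phi$. Then the following hold for all sufficiently large $p$.
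\begin{itemize}
\item[{\rm(i)}] For each statistic $\hat c$ there is a member of $\mathcal Q$ such that $\Pr\{\varepsilon<ce_{\hat c}(2|1)<1-\varepsilon\}\le\varepsilon$.
\item[{\rm(ii)}] There is a non-random $c$ such that $\sup_{\mathcal Q}\E|\hat e-ce_c(2|1)|\ge1/2-\varepsilon$ for each statistic $\hat e$.
\end{itemize}
\end{thm}
\pf
Write $n=N_1$. For a smooth function $\chi$ of compact support, $\phi+\theta\chi'''$ is a density with all the required properties when $|\theta|$ is small. Let $y_0,\dots,y_n$ be independent with this density, and put
\[
l_i=y_i-\frac1n\sum_{j\ne i}y_j,\qquad H(y_0,\dots,y_n)=\frac1{n+1}\sum_{i=0}^n|l_i|^\gamma .
\]
Then $A(\theta)=\E|l_0|^\gamma$ is a polynomial of degree at most $n+1$, and its coefficient of $\theta^{n+1}$ is $\int H\prod_j\chi'''(y_j)\,dy$.

Suppose that this coefficient vanishes for every $\chi$. Since $H$ is symmetric, polarization gives $\int H\prod_j\chi_j'''(y_j)\,dy=0$ for all $\chi_0,\dots,\chi_n$. Hence $\partial_0^3\cdots\partial_n^3H=0$ as a distribution. At the point $(0,1,\dots,1,1-n)$ we have $l_0=0$ and $l_i\ne0$ for $i\ge1$, so the terms of $H$ with $i\ge1$ are smooth near it. All coefficients of $l_0$ are non-zero. It follows that the distributional derivative of $|t|^\gamma$ of order $3n+3$ is smooth near $0$, and hence that $|t|^\gamma$ is smooth. This is false. We may therefore fix $\chi$ for which $A$ has degree exactly $n+1$.

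Take small, distinct, equally spaced values $\theta_0,\dots,\theta_{n+1}$. For $|u|\le1$, give $\theta_j$ the prior probability
\[
2^{-n-1}\binom{n+1}{j}\{1+(-1)^ju\}.
\]
The prior mean of a polynomial of degree at most $n$ does not depend on $u$. That of $A$ is $A_0+A_1u$ with $A_1\ne0$. Draw the parameter $\theta$ of each coordinate independently from this prior. The joint density of the $n$ training values of a coordinate is a polynomial of degree at most $n$ in $\theta$. Thus the distribution of the training data does not depend on $u$.

On the other hand, the law of large numbers over the coordinates gives, for $\x\in\Pi_1$ and $p\to\infty$,
\[
p^{-2/\gamma}T(\x)\xrightarrow{P}t(u)=B^{2/\gamma}-(A_0+A_1u)^{2/\gamma}.
\]
Here $B$, the limit of $\|\x-\xb_2\|^\gamma/p$, is the prior mean of an affine function of $\theta$ and is free of $u$. Choose $J>2/\varepsilon$ values of $u$ and disjoint open intervals $I_u\ni t(u)$. By Markov's inequality, the conditional probability of $p^{-2/\gamma}T(\x)\notin I_u$, given the population and the data, tends to zero in probability under the prior with index $u$.

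For any $\hat c$, one of the $J$ values has $\Pr(p^{-2/\gamma}\hat c\in I_u)\le1/J$. Under its prior, the event in (i) has probability at most $1/J+o(1)$, uniformly in $\hat c$. This proves (i). For (ii), place $p^{-2/\gamma}c$ at a fixed point strictly between two of the limits $t(u)$. Then $ce_c(2|1)$ tends to $0$ under one prior and to $1$ under the other, while the data have the same distribution under both.
\qed

\section{Evaluation of the conditional misclassification error for an arbitrary norm}

We now identify two situations in which no such example exists. In each of them, the estimator $\hat e_c$ is the empirical distribution function of surrogate values of $T(\x)$, evaluated at $c$.

First let $\Pi_1$ be $\Nc_p(\bmu_1,\Sigma)$ and $N_1\ge30$. Put $s=1/N_1$ and $k=\lfloor(N_1/\log N_1)^{1/2}\rfloor$, so that $k(k+2)\le N_1-1$ and $k\le N_1/4$. The Helmert contrasts
\[
(\x_{11}+\dots+\x_{1l}-l\x_{1,l+1})/\sqrt{l(l+1)},\qquad 1\le l<N_1,
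\]
are independent $\Nc_p(\bs0,\Sigma)$ vectors, independent of $\xb_1$. Rename $k(k+2)$ of them as $\bu_j,\bs v_j,\bs h_{j1},\dots,\bs h_{jk}$, $j=1,\dots,k$. Comparing the two sides at the end points shows that
\begin{equation}
s+s^2/\tau=(1-\tau)/k \label{tau}
\end{equation}
has a root $\tau\in[ks^2,2ks^2]$. With $\overline{\bs h}_j=k^{-1}\sum_i\bs h_{ji}$, define
\begin{gather*}
\bs m_j=\xb_1-\sqrt\tau\,\bu_j,\qquad
\y_{ji}=\xb_1+\frac{s}{\sqrt\tau}\bu_j+\sqrt{1-\tau}\,(\bs h_{ji}-\overline{\bs h}_j),\\
\hat e_c=\frac1{k^2}\sum_{j=1}^k\sum_{i=1}^k 1\big\{\|\y_{ji}+\sqrt\tau\,\bs v_j-\xb_2\|^2-\|\y_{ji}-\bs m_j\|^2\le c\big\}.
\end{gather*}

\begin{thm}\label{normal}
Let $\Pi_1$ be normal and $N_1\ge30$. For every $p$, every norm, all $\bmu_1$, $\Sigma$ and $\Pi_2$, and every non-random $c$,
\[
\E|\hat e_c-ce_c(2|1)|\le4\Big(\frac{\log N_1}{N_1}\Big)^{1/4}.
\]
\end{thm}
\pf
We condition on the second sample. By direct calculation and (\ref{tau}),
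\[
{\rm Cov}(\y_{ji},\bs m_j)=O,\qquad{\rm Cov}(\y_{ji},\y_{jl})=(1-\tau)1\{i=l\}\Sigma .
\]
So for each $j$, the vectors $\y_{j1},\dots,\y_{jk}$ are independent copies of $\y\sim\Nc_p(\bmu_1,(1-\tau)\Sigma)$, and they are independent of $(\bs m_j,\bs v_j)$. Let $G_j$ be the conditional mean of the $j$th inner average in $\hat e_c$ given $(\bs m_j,\bs v_j)$. That average differs from $G_j$ by at most $1/(2\sqrt k)$ in mean absolute value. Given $\xb_1$, the $G_j$ are independent and identically distributed in $[0,1]$, with mean $\overline G$, say. Hence
\[
\E|\hat e_c-\overline G|\le k^{-1/2}.
\]

Write $\xb_1=\bmu_1+\Sigma^{1/2}\bu$ with $\bu\sim\Nc_p(\bs0,sI_p)$. Let $\w,\w^*\sim\Nc_p(\bs0,\tau I_p)$, with $\y,\bu,\w,\w^*$ independent, and put
\[
F_{\y}(\z)=\|\y-\bmu_1+\Sigma^{1/2}\z\|^2,\qquad g_{\y}(\z)=\|\y-\xb_2+\Sigma^{1/2}\z\|^2-c .
\]
Since $\y+\Sigma^{1/2}\w$ has distribution $\Pi_1$,
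\begin{align*}
ce_c(2|1)&=\Pr\{g_{\y}(\w)\le F_{\y}(\w-\bu)\mid\bu\},\\
\overline G&=\Pr\{g_{\y}(\w^*)\le F_{\y}(\w-\bu)\mid\bu\}.
\end{align*}
The function $F_{\y}$ is convex. We apply Lemma~\ref{decouple} (see Appendix) for each $\y$, with $M=N_1$ and $\tau/s\le2k/N_1$, and obtain
\[
\E|\hat e_c-ce_c(2|1)|\le\frac1{\sqrt k}+\frac1{N_1}+2\Big(\frac{2k\log(2N_1)}{\pi N_1}\Big)^{1/2}.
\]
For $N_1\ge30$ the three terms are at most $1.5$, $0.1$ and $1.8$ times $(\log N_1/N_1)^{1/4}$, respectively.
\qed

Next we drop normality and assume that $N_1\to\infty$ and $p\log N_1/N_1\to0$. Now put $k=\lfloor\{N_1/(p\log N_1)\}^{1/2}\rfloor$ and $r=\lfloor N_1/k\rfloor$. Divide the first $kr$ observations from $\Pi_1$ into consecutive blocks of size $k$, with sums $\bxi_1,\dots,\bxi_r$. We replace the first block by a duplicate of the second and test on the first:
\begin{gather*}
\bs m^*=\xb_1+(\bxi_2-\bxi_1)/N_1,\\
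\hat e_c=\frac1k\sum_{i=1}^k1\big\{\|\x_{1i}-\xb_2\|^2-\|\x_{1i}-\bs m^*\|^2\le c\big\}.
\end{gather*}

\begin{thm}\label{low}
If $N_1\to\infty$ and $p\log N_1/N_1\to0$, then this estimator satisfies $\E|\hat e_c-ce_c(2|1)|\to0$. The convergence is uniform over all norms, all distributions $\Pi_1$ and $\Pi_2$, all $N_2$ and all non-random $c$.
\end{thm}
\pf
Let $ce^*_c$ be the conditional error of the rule with $\bs m^*$ in place of $\xb_1$. Since $\bs m^*$ does not depend on the first block, $\E|\hat e_c-ce^*_c|\le1/(2\sqrt k)\to0$. Further, $\E|ce^*_c-ce_c(2|1)|$ is at most the probability that the two rules disagree on a new $\x\in\Pi_1$.

Condition on $\x$, on the second sample and on the observations outside the blocks. With $S=\sum_{l\le r}\bxi_l$, the event $T(\x)>c$ takes the form $S\in K$ for an open convex set $K$. The corresponding event for the modified rule is $S+\bxi_2-\bxi_1\in K$. As $r\to\infty$ and $p\log r/r\to0$, Lemma~\ref{dup} (see Appendix) completes the proof.
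\qed

Either estimator gives the cut-off point $\hat c_\alpha=\min\{c:\hat e_c\ge\alpha\}$. Some condition is needed for it to attain the level $\alpha$, since $T(\x)$ may have atoms. We assume that each level could be attained if the populations were known.

\medskip
(C): For each $a\in(0,1)$ there is a non-random sequence $c(a)$ such that $ce_{c(a)}(2|1)\xrightarrow{P}a$.
\medskip

\noindent
For EDDR in the setting of Watanabe et al.\ (2014), this follows from Section 2 of their paper.

\begin{thm}\label{cut}
Let $N_1\to\infty$ and $0<\alpha<1$, and assume {\rm(C)}. If $\Pi_1$ is normal or $p\log N_1/N_1\to0$, then the corresponding cut-off satisfies $ce_{\hat c_\alpha}(2|1)\xrightarrow{P}\alpha$. In particular {\bf M1} holds asymptotically, and $\Pr(ce_{\hat c_\alpha}(2|1)<eu)\to1$ for each fixed $eu>\alpha$.
\end{thm}
\pf
Let $\eta>0$ be small. By (C) and Theorem~\ref{normal} or~\ref{low}, we have $\hat e_{c(\alpha\pm\eta)}\xrightarrow{P}\alpha\pm\eta$. Hence $c(\alpha-\eta)<\hat c_\alpha\le c(\alpha+\eta)$ with probability tending to one. Since $ce_c(2|1)$ is non-decreasing in $c$ and $\eta$ is arbitrary, the first assertion follows. The others are immediate, as the errors are bounded.
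\qed

\begin{remark}\rm
Condition (C) alone is not sufficient. If $p/N\to\infty$, however slowly, the populations of Theorem~\ref{main} satisfy (C) by assertion (i). By assertion (ii), no data-based cut-off attains the level $\alpha$ for all of them.
\end{remark}

\section{Conclusion}

For a normal first population, consistent estimation of the misclassification error extends from EDDR to every norm, with no condition on the dimension or the covariance matrix. Under (C), so does the asymptotic adjustment of this error by a cut-off. Without normality, the extension holds when $p=o(N_1/\log N_1)$. It fails when $p$ is a large multiple of $N$, even for a nearly Euclidean norm and identity covariance.

We have not closed the logarithmic gap between these two ranges, and we do not claim that the rate in Theorem~\ref{normal} is optimal. For {\bf M2}, Theorem~\ref{cut} gives a conservative cut-off and not an exact confidence level. Finally, the proof of Theorem~\ref{lq} gives no useful bound on $p$, so the dimension at which adjustment first fails for the city-block distance is left open.

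\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

\begin{lema}[Known inequalities]\label{known}
The following assertions hold.
\begin{itemize}
\item[{\rm(i)}] If a distribution has relative entropy $\mathcal K$ with respect to $\Nc_p(\bs0,\tau I_p)$, the two have a coupling $(W,W_1)$ with $\E|W-W_1|^2\le2\tau\mathcal K$.
\item[{\rm(ii)}] The empirical measure $P_r$ of $r\ge2$ independent observations from any $P$ on $\mathbb{R}^p$ satisfies $\E\sup_H|P_r(H)-P(H)|\le C(p\log r/r)^{1/2}$. Here $H$ ranges over the open and closed half-spaces, and $C$ is absolute.
\item[{\rm(iii)}] The first $L$ partial sums of a sequence of i.i.d.\ symmetric random variables are all non-negative with probability at least $\binom{2L}{L}4^{-L}\ge1/(2\sqrt L)$.
\item[{\rm(iv)}] If a function $f$ of $r$ independent variables changes by at most $2/r$ when one variable is changed, then $\Pr(|f-\E f|>\eta)\le2\exp(-r\eta^2/2)$.
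\item[{\rm(v)}] If $Z=-Z\subset\mathbb{R}^p$ is compact and convex, then $RZ$ can be covered by at most $(1+2R)^p$ translates of $Z$.
\end{itemize}
\end{lema}
\pf
Assertion (i) is due to Talagrand (1996). Assertion (ii) is the Vapnik--Chervonenkis inequality; see Devroye, Gy\"orfi and Lugosi (1996, Chapters 12 and 13). For continuous distributions, (iii) is Sparre Andersen's theorem (Feller (1971, Chapter XII)). The general case follows by adding vanishing normal noise, because the event is closed. For (iv), see McDiarmid (1989). Assertion (v) follows by comparing volumes in the linear span of $Z$.
\qed

\begin{lema}[Decoupling of a small normal perturbation]\label{decouple}
Let $F:\mathbb{R}^p\to\mathbb{R}$ be convex and $g:\mathbb{R}^p\to\mathbb{R}$ be measurable. Let $\bu\sim\Nc_p(\bs0,sI_p)$ and $\w,\w^*\sim\Nc_p(\bs0,\tau I_p)$ be independent. Then for every integer $M\ge2$,
\begin{multline*}
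\E\big|\Pr\{g(\w)\le F(\w-\bu)\mid\bu\}-\Pr\{g(\w^*)\le F(\w-\bu)\mid\bu\}\big|\\
\le\frac1M+2\Big(\frac{\tau\log(2M)}{\pi s}\Big)^{1/2}.
\end{multline*}
\end{lema}
\pf
Partition the real line into the quantiles of $g(\w)$ of orders $1/M,\dots,(M-1)/M$, taken as single points, and the remaining open intervals. There are fewer than $2M$ cells, and each open cell has probability at most $1/M$. Let $p_i$ be the probability of cell $i$. The conditional distribution of $\w$, given that $g(\w)$ lies in this cell, has relative entropy $\log(1/p_i)$.

Independently of $\bu$, draw a cell $I$ with probabilities $p_i$. Given $I$, draw $(W,W_1)$ from the coupling in Lemma~\ref{known}(i), where $W$ has the conditional distribution just described. Draw $W_2$ from the same conditional distribution as $W$, conditionally independently of $(W,W_1)$. Then $W$, $W_1$ and $W_2$ are each $\Nc_p(\bs0,\tau I_p)$, the vector $W_1$ is independent of $(I,W_2)$, and
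\[
\E|W-W_1|^2\le2\tau\sum_ip_i\log(1/p_i)\le2\tau\log(2M).
\]
It suffices to bound the probability that the first and the last of
\[
1\{g(W)\le F(W-\bu)\},\quad 1\{g(W)\le F(W_1-\bu)\},\quad 1\{g(W_2)\le F(W_1-\bu)\}
\]
differ.

Given $(W,W_1)$, the set $\{\z:F(\z)<g(W)\}$ is convex, so it meets each line parallel to $W-W_1$ in an interval. On each such line, the values of $\bu$ for which the first two indicators differ have total length at most $2|W-W_1|$. Their probability is thus at most $2|W-W_1|/\sqrt{2\pi s}$. Taking expectations gives the second term of the bound.

If the last two indicators differ, then $I$ is an open cell that contains $F(W_1-\bu)$. Since $I$ is independent of $(W_1,\bu)$, this has probability at most $1/M$.
\qed

\begin{lema}[Duplication of a summand]\label{dup}
Let $\bxi_1,\dots,\bxi_r$ be i.i.d.\ in $\mathbb{R}^p$ with sum $S$, and let $K$ be an open or closed convex set. If $r\to\infty$ and $p\log r/r\to0$, then
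\[
\Pr\big(1\{S\in K\}\ne1\{S+\bxi_2-\bxi_1\in K\}\big)\to0
\]
uniformly in $K$ and in the distribution of $\bxi_1$.
\end{lema}
\pf
An open convex set is an increasing union of closed ones. So it suffices to treat an arbitrary sequence of distributions and non-empty closed convex sets. Add independent copies $\bxi_{r+1},\dots,\bxi_{2r}$, and put $A=\{1,\dots,r\}$ and $B=\{r+1,\dots,2r\}$. The sum $S$ is always taken over $A$. By ``all pairs'' we mean the $4r^2$ ordered pairs of indices. Permutations within $A$ and within $B$ divide the pairs $i\ne j$ into four classes of at least $r(r-1)$ pairs each. Hence, for the probabilities below, convergence to zero on average over all pairs implies uniform convergence for $i\ne j$.

\medskip
{\it Step 1: entering $K$.} We show that
\begin{equation}
\max_{i\ne j}\Pr(S\notin K,\ S+\bxi_j-\bxi_i\in K)\to0. \label{enter}
\end{equation}
Let $\Delta$ be the largest difference, over half-spaces, between the empirical measures of the two halves of the array. By Lemma~\ref{known}(ii) there is $d\to0$ with $\Pr(\Delta>d)\to0$. Let $V$ be the proportion of all pairs with $S+\bxi_j-\bxi_i\in K$. Fix $\beta\in(0,1)$ and an integer $L\ge2$. It is enough to prove that $\mathcal E=\{S\notin K,\ V>\beta,\ \Delta\le d\}$ has probability tending to zero.

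Consider the Markov chain on arrays which, at each step, exchanges the entries at a uniform position in $A$ and a uniform position in $B$. It preserves the distribution of the array and the multiset of its entries. Start it at a fixed array in $\mathcal E$, and choose $\bth$ with $\bth'\y<\bth'S$ for all $\y\in K$. The variable $X=\bth'(\bxi_j-\bxi_i)$, with $(i,j)$ uniform over all pairs, is symmetric. Choose $a$ with $\Pr(X>a)\le\beta\le\Pr(X\ge a)$. A later state whose sum $\tilde S$ satisfies $\bth'(\tilde S-S)\ge a$ has $V\le\Pr(X<-a)\le\beta$, and so lies outside $\mathcal E$.

For independent copies of $X$, Lemma~\ref{known}(iii) gives
\begin{equation}
\Pr(X_1\ge a,\ X_2+\dots+X_t\ge0\text{ for }2\le t\le L)\ge\beta/(2\sqrt L). \label{walk}
\end{equation}
This event is monotone in each of the $2L$ projections $\bth'\bxi_i$, $\bth'\bxi_j$ that it involves. Changing the distribution of the indices one at a time, so that each $i$ is uniform on $A$ and each $j$ on $B$, therefore changes its probability by at most $2Ld$. The resulting $X_t$ are the increments of $\bth'\tilde S$ along the chain, unless a position is used twice, which has probability at most $L^2/r$. Thus by (\ref{walk}), from any array in $\mathcal E$ the chain avoids $\mathcal E$ at the next $L$ times with probability at least $\beta/(2\sqrt L)-o(1)$.

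For the stationary chain, the events ``in $\mathcal E$ at time $t$ but not at times $t+1,\dots,t+L$'' are disjoint for $t=0,\dots,L-1$. Hence $\limsup\Pr(\mathcal E)\le2/(\beta\sqrt L)$. Letting $L\to\infty$ proves (\ref{enter}).

For $t>0$, now define
\begin{align*}
b(t)&=\Pr\{S\in K,\ S+t(\bxi_{r+1}-\bxi_1)\notin K\},\\
\bar b(t)&=\max_{i\ne j}\Pr\{S\in K,\ S+t(\bxi_j-\bxi_i)\notin K\}.
\end{align*}
Exchanging $\bxi_1$ and $\bxi_{r+1}$ in (\ref{enter}) gives $b(1)\to0$. It remains to prove $\bar b(1)\to0$.

\medskip
{\it Step 2: approximation of $S$ by a small set.} Suppose that $S\in K$. Put $C=K-S$, which contains $\bs0$, and $\w_l=\bxi_{r+l}-\bxi_l$ for $l\le r$. Let
\[
G_0=\{l:\w_l\in C\},\qquad J=\{l\in G_0:-\w_l\notin3rC\},\qquad G=G_0\setminus J .
\]
Then $\E[(r-\#G_0)1\{S\in K\}]=rb(1)=o(r)$. For each $l\in J$, separation gives $\bth_l$ with $\bth_l'\y\le1$ on $C$ and $\bth_l'\w_l<-3r$. The sum $\bth=\sum_{l\in J}\bth_l$ satisfies $\bth'\w_l\le r$ for $l\in G_0$, and $\bth'\w_l<-2r$ for $l\in J$. Consequently
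\[
\#J-(r-\#G_0)\le\#\{l:-\bth'\w_l>r\}-\#\{l:\bth'\w_l>r\}.
\]
The $\w_l$ are i.i.d.\ and symmetric, so by Lemma~\ref{known}(ii) the right side is $o_p(r)$ uniformly in $\bth$. Hence there is $\epsilon\to0$ such that, outside an event of probability $o(1)$, $S\in K$ implies $r-\#G\le\epsilon r$. By construction,
\[
Z_G:={\rm conv}\{\pm\w_l:l\in G\}\subseteq3rC .
\]

We may generate the array by first drawing the $r$ couples $\{\bxi_l,\bxi_{r+l}\}$ and then ordering each couple by a fair coin. Condition on the couples. For a given index set $G$, the set $Z_G$ does not depend on the coins. If the coins outside $G$ are also given, all possible values of $S$ lie in one translate of $rZ_G$. By Lemma~\ref{known}(v), this translate is covered by at most $(1+30r^2)^p$ translates of $Z_G/(15r)$.

Let $\mathcal F$ collect their centers, over all $G$ with $r-\#G\le\epsilon r$ and all values of the coins outside $G$. This set depends only on the couples, and
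\[
\log\#\mathcal F\le p\log(1+30r^2)+\log\sum_{j\le\epsilon r}\binom rj2^j=o(r).
\]
Outside an event of probability $o(1)$, if $S\in K$ then some $\z\in\mathcal F$ satisfies
\begin{equation}
S\pm5(\z-S)\in K. \label{net}
\end{equation}

\medskip
{\it Step 3: leaving $K$.} We claim that, for fixed $t>0$,
\begin{equation}
b(t)\to0\quad\text{implies}\quad\bar b(2t/3)\to0. \label{boot}
\end{equation}
For $\z\in\mathcal F$, let $\psi(\z)$ be the proportion of pairs $(i,j)\in A\times B$ with $\z+\frac45t(\bxi_j-\bxi_i)\notin K$. Let $\bar\psi(\z)$ be the same proportion among all pairs, which does not depend on the coins. The mean of $\psi(\z)$ over the coins is $\bar\psi(\z)+O(1/r)$, and one coin changes $\psi(\z)$ by at most $2/r$. Lemma~\ref{known}(iv) and a union bound give
\begin{equation}
\max_{\z\in\mathcal F}|\psi(\z)-\bar\psi(\z)|\xrightarrow{P}0. \label{unif}
\end{equation}
For $\z$ as in (\ref{net}) and any $\y$, we have
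\begin{align*}
\z+\tfrac45\y&=\tfrac45(S+\y)+\tfrac15\{S+5(\z-S)\},\\
S+\tfrac23\y&=\tfrac56(\z+\tfrac45\y)+\tfrac16\{S-5(\z-S)\}.
\end{align*}
By the first identity and convexity, $\psi(\z)$ is at most the proportion of pairs in $A\times B$ with $S+t(\bxi_j-\bxi_i)\notin K$. Multiplied by $1\{S\in K\}$, this proportion has mean $b(t)$. By the second identity, the proportion of all pairs with $S+\frac23t(\bxi_j-\bxi_i)\notin K$ is at most $\bar\psi(\z)$. Together with (\ref{unif}), this proves (\ref{boot}).

Taking $t=1$ gives $\bar b(2/3)\to0$. The vector $S+\w_1$ is the sum obtained after exchanging $\bxi_1$ and $\bxi_{r+1}$, and $S+\frac53\w_1=(S+\w_1)+\frac23\w_1$. Hence $b(5/3)\le b(1)+\bar b(2/3)\to0$. A second application of (\ref{boot}) gives $\bar b(10/9)\to0$, and $\bar b(1)\le\bar b(10/9)$ by convexity. With (\ref{enter}), this proves the lemma.
\qed

\end{document}
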